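# One Search per Iteration: a Worst-Case Lower Bound for Single-Error Quantum Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum matching pursuit of Bellante and Zanero performs $k$ iterations over $m$ atoms of length $n$ at cost $\widetilde O(kn+k\sqrt m/\xi)$, where $\xi$ is the precision of the inner products. Every iteration searches the same dictionary, so one may hope to replace $k\sqrt m$ with $\sqrt{km}$. We prove that this is impossible in the worst case. For the Single-error version, with the dictionary stored in the usual QRAM trees, their bound is the quantum query complexity up to logarithmic factors. This holds whenever $\mathrm{polylog}(m)\le k\le\sqrt m$ and $\mathrm{polylog}(m)\le 1/\xi\le n$. For constant $\xi$ and $\log m\le k\le m^{1/9}$, we also give instances on which no quantum sparse encoder, greedy or not, beats their algorithm by more than logarithmic factors. In both constructions the residual decays geometrically. The main tool is a lower bound for dependent searches in a single unsorted list.

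## I. Introduction

Matching pursuit [1] builds a sparse representation of a signal one atom at a time. Most of its work goes into the sweep stage, which finds the atom best correlated with the residual. Bellante and Zanero [2] implement the sweep with quantum inner product estimation and maximum finding, for a total cost of

$$\widetilde O\left(kn+k\sqrt m/\xi\right).\tag{1}$$

They describe two versions. The *Single-error* version recomputes the coefficient of the chosen atom exactly, and the *Double-error* version keeps the quantum estimate.

The factor $k$ in front of $\sqrt m$ is the natural target for an improvement. A quantum computer finds $k$ marked items among $m$ with $O(\sqrt{km})$ queries. Giving each iteration its own $m/k$ atoms also yields a lower bound of only $\sqrt{km}$. To prove more, one needs an instance where nearly all the atoms must be searched again and again, and where earlier searches do not help with later ones.

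We construct such instances and obtain two results.

1. Suppose that $k$, $n$ and $1/\xi$ exceed fixed powers of $\log m$, and that $k\le\sqrt m$. Finding the atoms used by a Single-error run then takes $\widetilde\Omega(k\sqrt m\min\{n,1/\xi\})$ queries to the QRAM trees (Theorem 7). With a simple bound for the term $kn$, this shows that (1) is tight for $n\ge1/\xi$. For exact matching pursuit, the quantum query advantage falls to logarithmic factors after only $\sqrt m$ iterations (Corollary 8).

2. Suppose that $\log m\le k\le m^{1/9}$. There are instances that the Single-error algorithm solves in $k$ iterations with constant $\xi$, to a tolerance $2^{-\Theta(k)}$. On them, every quantum algorithm needs $\widetilde\Omega(k\sqrt m)$ queries to reach that tolerance, even if it may use $m^{1/3}$ atoms (Theorem 9).

Section II reviews earlier work, and Section III fixes the model. Section IV proves the bound for dependent searches. Section V makes matching pursuit carry out those searches, and Section VI treats arbitrary encoders.

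## II. Related work

Reference [2] contains no lower bound. Bellante, Vanerio and Zanero [3] later gave a quantum orthogonal matching pursuit and showed that quantum sparse recovery is NP-hard. That result does not address the cost of greedy iterations.

The closest lower bound we know is that of Chen and de Wolf [4] for Lasso with $d$ features. Their Frank–Wolfe algorithm makes $O(1/\varepsilon)$ iterations of cost $\widetilde O(\sqrt d/\varepsilon)$ each, and their lower bound is $\Omega(\sqrt d/\varepsilon^{1.5})$. In our notation this has the form $\sqrt{km}/\xi$, which leaves a gap of $\sqrt k$.

Search costs are known to add up over disjoint inputs [5], and over sequences in which each solution unlocks a new search problem [6, 7]. Chung, Guo, Liu and Qian [8] study repeated inversion of one function, but an external party hands out the targets one at a time. Here all the targets are determined by one input, which can be queried in any order.

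Our proof uses Zhandry's compression of a random input [9] to define an additive progress measure, as in the adversary method [10]. Related combinations appear in [11, 12]. Our chain problem is a variant of the hash chains of [13].

The renormalized residual of matching pursuit was studied as a dynamical system in [14]. The idea of making an optimization method execute a program is known, for example, from the simplex method [15].

## III. Matching pursuit in the query model

### A. Notation

A dictionary is a matrix $D\in\mathbb R^{n\times m}$ with unit columns $d_j$, called atoms. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_0$ for the number of non-zero entries of $x$. Logarithms are in base two, and tildes hide factors polylogarithmic in $nm$. The quantum query complexity of $f$ with error $1/3$ is $Q(f)$.

### B. Problem statement

**Definition 1 ($\xi$-run).** A $\xi$-run on a signal $s$ starts from $r=s$ and $x=0$. Each iteration chooses any $j$ such that

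$$|\langle d_j,r\rangle|\ge\max_i|\langle d_i,r\rangle|-2\xi\|r\|.$$

It then sets $z=\langle d_j,r\rangle$, adds $z$ to $x_j$, and subtracts $zd_j$ from $r$.

The Single-error algorithm produces a $\xi$-run, since it maximizes estimates with error at most $\xi\|r\|$. Exact matching pursuit is the case $\xi=0$. Arithmetic is exact throughout.

### C. Data access

The QRAM holds the entries of $D$ and the trees of partial sums of squares of [16], for both rows and columns. It holds no other information about $D$. A *query* reads one cell, in superposition. The signal is known, and all other operations are free.

In Section V the magnitudes $|d_{ij}|$ are the same for all instances in a family. Only the signs are unknown, so a QRAM query can be simulated with $O(1)$ queries to the signs.

An instance can be padded to larger $n$ with zero coordinates. It can be padded to larger $m$ with atoms supported on two unused coordinates.

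### D. Relevant query bounds

For odd $N$, let $\mathrm{MAJ}_N$ map a string in $\{\pm1\}^N$ to its sum, under the promise that the sum is $\pm1$. The adversary method gives $Q(\mathrm{MAJ}_N)=\Omega(N)$ [17]. The parity of $N$ bits also needs $\Omega(N)$ queries [18].

**Lemma 2 (Composition [10, 19, 20]).** For partial Boolean functions $f$ and $g$, we have $Q(f\circ g)=\Theta(Q(f)Q(g))$. Here $f\circ g$ applies $g$ to a separate block for each input bit of $f$.

**Corollary 3.** If $f$ is a partial function from bit strings to bit strings, then $Q(f\circ\mathrm{MAJ}_N)=\Omega(N\,Q(f))$.

*Proof.* We use the quantum Goldreich–Levin argument [21]. Let $f_a=a\cdot f\bmod 2$. In uniform superposition over $a$, compute $f_a$ with error at most $1/100$, apply the corresponding phase, and uncompute. A Hadamard transform then yields $f$ with amplitude at least $0.98$. Hence some $a$ has $Q(f_a)=\Omega(Q(f))$, and we apply Lemma 2 to $f_a$. ∎

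## IV. Dependent searches in one list

### A. The chain problem

Fix integers $b\ge4$ and $c,K\ge1$. Let $\Sigma=\{0,1\}^b$ and $R=2^b$. Each *address* $v\in\Sigma$ has a *value* $h_v=(h_v[1],\dots,h_v[c])\in\Sigma^c$. The *chain* is the sequence

$$v_0=0,\qquad v_t=\bigoplus_{i=1}^{\min\{t,c\}}h_{v_{t-i}}[i].\tag{2}$$

For $c=1$ this is pointer chasing. For larger $c$ each value affects the next $c$ addresses, which makes it hard to prepare part of the chain in advance.

Each address is stored, together with its value, in a bin $p_v\in\{1,\dots,R\}$. The *records* $(p_v,h_v)$ are independent and uniform. A *bin query* to $j$ XORs into an answer register the string whose $v$-th block is $(1,h_v)$ if $p_v=j$, and zero otherwise.

The probability that some bin holds at least $l$ addresses is at most $R/l!$. The largest load therefore has expectation at most $b+1$, and it exceeds $b$ with probability at most $2/15$.

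**Lemma 4 (Dependent searches).** Suppose that some $0<\theta\le1/2$ satisfies

$$K^3\theta^c\le1,\qquad K\le\theta\sqrt{R/b}.$$

Any quantum algorithm that outputs $(v_0,\dots,v_K)$ with probability at least $1/2$, over the records and its measurements, makes $\Omega(K\sqrt R)$ bin queries. The implied constant is absolute.

The proof occupies the next three subsections.

### B. Progress measure

We keep each record in its own register, initially in the uniform superposition $|u\rangle$. Queries are controlled on these registers. Their distribution in the computational basis thus remains uniform at all times.

Adjoin a blank symbol $\bot$ and define the isometry

$$V=|\bot\rangle\langle u|+Y,\qquad Y=I-|u\rangle\langle u|.$$

For a joint state $\Psi$ of the algorithm and the records, put $\widehat\Psi=V^{\otimes R}\Psi$. A basis state of the enlarged registers is a partial table $E$. We write $|E|$ for its number of non-blank records, and $E\setminus v$ for the table with record $v$ made blank.

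Follow (2) using the values in $E$. Let $\ell(E)$ be the largest $t\le K$ such that $v_0,\dots,v_{t-1}$ are all non-blank. We say that $E$ *stalls at* $v$ if $\ell(E)<K$ and $v_{\ell(E)}=v$. Define

$$\chi(i)=\max\Big\{0,\,1-\frac{i}{\theta R}\Big\},\qquad F(E)=\ell(E)\chi(|E|)+\frac{K|E|}{\theta R}.$$

Since $\ell\le K$, we have $F\ge\ell$. Viewing $F$ as a diagonal operator, we define the *progress* as

$$\langle\widehat\Psi|F|\widehat\Psi\rangle=\langle\Psi|\Gamma|\Psi\rangle,\qquad \Gamma=(V^{\otimes R})^\dagger FV^{\otimes R}.$$

It starts at zero, and only queries can change it.

Put $\delta_v(E)=\ell(E)-\ell(E\setminus v)$ and write

$$F(E)-F(E\setminus v)=A_v(E)+B_v(E),\qquad A_v(E)=\chi(|E|)\,\delta_v(E).\tag{3}$$

Both terms vanish when $v$ is blank. Otherwise

$$B_v(E)=\frac K{\theta R}-\ell(E\setminus v)\big(\chi(|E|-1)-\chi(|E|)\big),$$

which lies in $[0,K/(\theta R)]$ and depends only on $E\setminus v$.

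Call $E$ *$v$-critical* if $E\setminus v$ stalls at $v$ and $|E\setminus v|+1\le\theta R$. This property depends only on $E\setminus v$, and $A_v$ vanishes on tables that are not $v$-critical. For a $v$-critical table define the weight

$$W_v(E)=\begin{cases}1&\text{if $v$ is blank},\\ \min\{\delta_v(E),\sqrt K\}&\text{otherwise.}\end{cases}$$

We need two estimates on these weights.

First, fix $E$ and consider the addresses $v$ for which it is $v$-critical. At most one of them is blank. The others have distinct values $\delta_v(E)\in\{1,\dots,K\}$, because $\ell(E\setminus v)$ is the first time that the chain of $E$ visits $v$. Hence

$$\sum_{v:\ E\text{ is }v\text{-critical}}W_v(E)^{-2}\le1+\sum_{i=1}^K\Big(\frac1{i^2}+\frac1K\Big)<4.\tag{4}$$

Second, fix a $v$-critical table with $v$ blank and $v_t=v$ at the stall. Fill in record $v$ with a uniform value $h_v$, exposing $h_v[1],h_v[2],\dots$ in order. Suppose that the chain reaches $v_{t+i}$, where $i\le c$.

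By (2), the address $v_{t+i}$ is the XOR of $h_v[i]$ with terms that are already determined. Indeed, the terms with index above $i$ come from addresses visited before time $t$, which differ from $v$. The terms with index below $i$ are known even if the chain has returned to $v$.

So $v_{t+i}$ is uniform, and it is non-blank with probability at most $\theta$. It follows that $\Pr[\delta_v>i]\le\theta^i$ for $i\le c$, and

$$\mathbb E\big[\delta_v^2W_v^2\big]\le\sum_{i\ge1}i^42^{-(i-1)}+K^3\theta^c\le301.\tag{5}$$

### C. Effect of one query

Write the answer register in the Hadamard basis. Consider the branch in which the index register is $j$ and the answer register has a fixed value. On this branch a query acts as $e^{i\pi H}$, where $H=\sum_vH_v$ and $H_v$ is a diagonal projector on record $v$, supported on $p_v=j$.

We apply $e^{itH}$ continuously for $0\le t\le\pi$. Let $\Psi$ be the unnormalized branch at time $t$. Its contribution to the progress has derivative

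$$-2\sum_v\operatorname{Im}\langle\Psi|\Gamma H_v|\Psi\rangle.$$

Put $|u_v\rangle=H_v|u\rangle$ and $\zeta_v=\langle u|u_v\rangle=\|u_v\|^2\le1/R$. Extending $H_v$ by zero on $|\bot\rangle$, we have

$$VH_v-H_vV=|\bot\rangle\langle u_v|+|u_v\rangle\langle u|-|u\rangle\langle u_v|.$$

Now split $F$ according to (3). The operator $F(E\setminus v)$ acts trivially on record $v$, so it contributes nothing to the imaginary part. The operator $A_v+B_v$ commutes with $H_v$ and annihilates $|\bot\rangle_v$. Therefore

$$\operatorname{Im}\langle\Psi|\Gamma H_v|\Psi\rangle=\operatorname{Im}\langle\widehat\Psi|(A_v+B_v)G_v|\widehat\Psi\rangle,$$

where $G_v$ acts on record $v$ as

$$\begin{aligned}G_v&=\big(|u_v\rangle\langle u|-|u\rangle\langle u_v|\big)V^\dagger\\&=|u_v\rangle\langle\bot|-|u\rangle\langle u_v|-\zeta_v|u\rangle\langle\bot|+\zeta_v|u\rangle\langle u|.\end{aligned}\tag{6}$$

*The terms $A_v$.* Each summand of (6) is a scalar of modulus at most $R^{-1/2}$ times $|a\rangle\langle a'|$, with $a,a'\in\{\bot,u,\sqrt R\,u_v\}$.

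Fix the algorithm's basis state and the other records, in such a way that the table is $v$-critical. Let $\psi$ be the corresponding component of $\widehat\Psi$, a vector in register $v$. The squared amplitudes of $u$ and of $\sqrt R\,u_v$ give each value $h_v$ at most its uniform probability. The Cauchy–Schwarz inequality and (5) thus give

$$|\langle\psi|A_v|a\rangle|\le\sqrt{301}\,\|W_v^{-1}\psi\|,\qquad|\langle a'|\psi\rangle|\le\sqrt{301}\,\|W_v^{-1}\psi\|.$$

Both bounds are immediate for the vector $\bot$. Multiply them, sum over the fixed registers and over $v$, and use (4). This yields

$$\sum_v|\langle\widehat\Psi|A_vG_v|\widehat\Psi\rangle|\le\frac{16\cdot301}{\sqrt R}\,\|\Psi\|^2.\tag{7}$$

*The terms $B_v$.* The operator $B_v$ does not depend on the non-blank content of record $v$, and $\langle u|V=0$. Only the first summand of (6) therefore contributes. Since $\langle u_v|V=\langle u_v|H_v-\zeta_v\langle u|$, applying $\langle u_v|$ to register $v$ of $\widehat\Psi$ gives a vector of norm at most $R^{-1/2}\|H_v\Psi\|+\|\Psi\|/R$. Summing over the $R$ addresses with Cauchy–Schwarz,

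$$\sum_v|\langle\widehat\Psi|B_vG_v|\widehat\Psi\rangle|\le\frac K{\theta R}\,\|\Psi\|\Big(\sqrt{\langle\Psi|H|\Psi\rangle}+\|\Psi\|\Big).\tag{8}$$

Finally, we sum over the branches. In each branch $H$ is at most the largest bin load, so the numbers $\langle\Psi|H|\Psi\rangle$ add up to at most $b+1$. By (7), (8) and Cauchy–Schwarz, one query changes the progress by

$$O\Big(\frac1{\sqrt R}+\frac{K\sqrt b}{\theta R}\Big)=O\Big(\frac1{\sqrt R}\Big).\tag{9}$$

### D. Success probability

Write the final state as $\sum_J|J\rangle\Psi_J$, where $J$ is the proposed chain. Let $\Pi_J$ project onto the inputs whose chain is $J$. It acts only on the records in the set $S_J$ of the first $K$ addresses of $J$. By assumption, $\sum_J\|\Pi_J\Psi_J\|^2\ge1/2$.

For $v\in S_J$, the equations (2) for $J$ determine $h_v[1]$ from all the other words. Hence $\|\Pi_J\,|u\rangle\langle u|_v\|\le R^{-1/2}$. With $Y_J=\prod_{v\in S_J}Y_v$, a telescoping sum gives

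$$\|\Pi_J(I-Y_J)\|\le K/\sqrt R\le1/4.$$

The probability in $\widehat\Psi$ that the output is $J$ and the table contains the chain $J$ equals $\|\Pi_JY_J\Psi_J\|^2$. Since $F\ge\ell\ge0$, the final progress is at least

$$K\sum_J\|\Pi_JY_J\Psi_J\|^2\ge K\Big(\frac1{\sqrt2}-\frac14\Big)^2>\frac K5.$$

Together with (9), this proves Lemma 4. ∎

### E. From bins to signs

A *valid list* has $M=bR$ entries, each made of a flag bit, an address and a value. For every address, exactly one entry has that address and is flagged as occupied. Let $\mathrm{CHAIN}$ map a valid list to $(v_0,\dots,v_K)$.

Give each bin $b$ entries of the list, and flag the unused ones as empty. The resulting list is valid unless a bin overflows, so it is valid with probability at least $13/15$. A list query costs two bin queries. Since $\frac23\cdot\frac{13}{15}>\frac12$, Lemma 4 and Corollary 3 give the following.

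**Corollary 5.** Under the hypotheses of Lemma 4, $Q(\mathrm{CHAIN}\circ\mathrm{MAJ}_N)=\Omega(NK\sqrt R)$.

## V. Lower bound for matching pursuit

### A. Greedy programs

A *program* is a sequence of finite sets of vectors $\mathcal A_1,\dots,\mathcal A_P$. We call the sets *instructions* and their elements *moves*. On a data vector $w$, instruction $i$ selects the move $a\in\mathcal A_i$ with the largest *score* $\langle a,w\rangle$ and replaces $w$ with $w-a$. A *round* executes the instructions in order and then divides $w$ by

$$\rho=1/(40P).$$

For $C\ge1\ge\gamma>0$, an execution is *$(C,\gamma)$-regular* if:

- all moves and all data vectors have norm at most $C$;
- the moves of $\mathcal A_i$ have a common norm $\nu_i$;
- the winning score of $\mathcal A_i$ has the same value $\mu_i$ in every round, and it exceeds the other scores of $\mathcal A_i$ by at least $\gamma$.

**Lemma 6 (Simulation).** For every $(C,\gamma)$-regular execution there are a signal and a dictionary, using $P+1$ extra coordinates, with one atom per move and one further atom. If $\xi\le10^{-5}\gamma/(C^2P^{3/2})$, every $\xi$-run selects the atoms of the winning moves in order, followed by the further atom at the end of each round. All coefficients are positive.

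The atom of $a\in\mathcal A_i$ is $(\alpha_ig_i+\lambda a)/\tau_i$, where $g_i$ is an extra basis vector. These scalars and the further atom depend only on $P$, $C$ and the numbers $\nu_i,\mu_i$. The signal depends only on these and on the initial data.

*Proof.* The extra basis vectors $g_0,\dots,g_P$ serve as a clock. Put $\eta=1/(1000P)$ and $\lambda=\sqrt\eta/C$. For $1\le i\le P$, let

$$\tau_i=2-\frac iP,\qquad\alpha_i=\sqrt{\tau_i^2-\lambda^2\nu_i^2},\qquad\omega_i=\frac{\tau_i^2-\lambda^2\mu_i}{\alpha_i}.$$

The stated atoms then have unit norm. Moreover $\omega_i-\alpha_i=\lambda^2(\nu_i^2-\mu_i)/\alpha_i$, so

$$|\omega_i-\alpha_i|\le2.1\eta,\qquad0.99\le\omega_i\le2.01.\tag{10}$$

Define $\omega_0>0$ by

$$(1-\rho)\,\omega_0^2=\rho\sum_{i=1}^P\omega_i^2-\sum_{i=1}^P\omega_i(\omega_i-\alpha_i).$$

The first term on the right lies in $[0.024,0.102]$, and the second has modulus at most $0.005$. Thus $0.13\le\omega_0\le0.34$. The clock states are

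$$\kappa_0=\sum_{i=0}^P\omega_ig_i,\qquad\kappa_i=\kappa_{i-1}-\alpha_ig_i.$$

The signal is $\kappa_0+\lambda w$, with $w$ the initial data. The further atom is $Z/\|Z\|$, where $Z=\kappa_P-\rho\kappa_0$.

The choice of $\omega_0$ says exactly that $Z\perp\kappa_0$. Hence $\langle Z,\kappa_P\rangle=\|Z\|^2$, and

$$0.1\le(1-\rho)\omega_0\le\|Z\|\le\|\kappa_P\|\le0.4.$$

By (10), $\langle Z,g_i\rangle=\omega_i-\alpha_i-\rho\omega_i<0$ for $i\ge1$. So $\langle Z,\kappa_i\rangle$ increases from $0$ to $\|Z\|^2$. The further atom therefore has correlation in $[0,0.4]$ with every clock state.

Suppose that the residual is $\kappa_{i-1}+\lambda w$, where $w$ is the data before instruction $i$. If $i'\ge i$, the atom of $a\in\mathcal A_{i'}$ has correlation

$$\tau_{i'}+\lambda^2\big(\langle a,w\rangle-\mu_{i'}\big)/\tau_{i'},$$

which is within $2\eta$ of $\tau_{i'}$. If $i'<i$, it has correlation

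$$\lambda^2\big(\nu_{i'}^2-\mu_{i'}+\langle a,w\rangle\big)/\tau_{i'},$$

of modulus at most $3\eta$.

The atom of the winning move $a$ of $\mathcal A_i$ thus has correlation exactly $\tau_i$. It leads every other atom, in modulus, by at least $\lambda^2\gamma/2$. The residual has norm at most $3\sqrt P$, and $6\xi\sqrt P<\lambda^2\gamma/2$. The run must select this atom, and the residual becomes $\kappa_i+\lambda(w-a)$.

After instruction $P$, the further atom has correlation at least $0.1$, and all the others have at most $3\eta$ in modulus. The run selects it and subtracts $Z$. The residual is now $\rho(\kappa_0+\lambda w/\rho)$. Definition 1 is invariant under scaling, so the argument repeats in the next round. ∎

### B. A program for the chain

Take $c=2b$ and $q=cb$. We write bits as signs, so that XOR becomes multiplication. Entry $j$ of a valid list consists of signs $X_{j\beta}$ for $0\le\beta\le b+q$. Position $0$ is the flag, which is $+1$ for occupied entries. Positions $1,\dots,b$ hold the address, and the rest hold the value.

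The chain can be computed with a state $y\in\{\pm1\}^q$, initially all ones. We use the convention that $y_0=1$ and $y_\beta=1$ for $\beta>q$. One step finds the unique $j$ with $X_{j\beta}=y_\beta$ for $0\le\beta\le b$, and sets

$$y'_{\beta-b}=y_\beta X_{j\beta}\qquad(b<\beta\le b+q).\tag{11}$$

Unrolling (11) gives (2), so after $t$ steps the first $b$ signs of the state are $v_t$.

In $\mathrm{CHAIN}\circ\mathrm{MAJ}_N$, each $X_{j\beta}$ is the sum of a string $\sigma_{j\beta}\in\{\pm1\}^N$. Assume $N\ge3$. The data space is the orthogonal sum of:

- the span of orthonormal vectors $e_1,\dots,e_q$ and $f_{b+1},\dots,f_{b+q}$;
- a label space $\mathbb R^{\lceil\log M\rceil}$;
- one block $\mathbb R^N$ for each $0\le\beta\le b+q$.

Let $o_\beta$ be the normalized all-ones vector of block $\beta$. Let $a_j$ equal $\sigma_{j\beta}/\sqrt N$ on each block $\beta$, and the binary expansion of $j$, written in signs, on the label space. Then

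$$\langle a_j,o_\beta\rangle=X_{j\beta}/N.$$

A round starts from $w=\sum_{\beta=1}^qy_\beta e_\beta$ and executes the following instructions. Within each item, $\beta$ runs in increasing order.

1. *Write the address.* Execute $\{-o_0\}$, with score $0$. Then execute $\{\pm(e_\beta-o_\beta)\}$ for $1\le\beta\le b$, with winning score $1$. This empties $e_1,\dots,e_b$ and places $\sum_{\beta=0}^by_\beta o_\beta$ in the blocks.

2. *Search.* Execute $\{a_j:0\le j<M\}$. The scores are $N^{-1}\sum_{\beta=0}^by_\beta X_{j\beta}$. The matching entry $j$ wins with score $(b+1)/N$ and a lead of at least $2/N$. The data acquires the term $-a_j$.

3. *Read the value.* For $b<\beta\le b+q$, execute $\{\pm(o_\beta+f_\beta)\}$. Here $\langle o_\beta+f_\beta,w\rangle=-X_{j\beta}/N$. The winning score is $1/N$, and the data acquires the term $X_{j\beta}(o_\beta+f_\beta)$. Afterwards
$$w=\sum_{\beta=b+1}^qy_\beta e_\beta+\sum_{\beta=b+1}^{b+q}X_{j\beta}f_\beta+\sum_{\beta=0}^{b+q}X_{j\beta}o_\beta-a_j.$$

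4. *Erase.* For $0\le\beta\le b+q$, execute $\{\pm o_\beta\}$. The winner is $X_{j\beta}o_\beta$, with score $1-1/N$. This removes the third sum.

5. *Undo the search.* Execute $\{-a_{j'}:0\le j'<M\}$. The scores are $\langle a_{j'},a_j\rangle$. The labels are distinct, so $j'=j$ wins with score $\|a_j\|^2$ and a lead of at least $2$. This removes $-a_j$.

6. *Update the state.* For $b<\beta\le q$, execute $\{ze_\beta+z'f_\beta-\rho zz'e_{\beta-b}:z,z'=\pm1\}$. For $q<\beta\le b+q$, execute $\{\pm(f_\beta-\rho e_{\beta-b})\}$. Coordinate $e_{\beta-b}$ is empty when its instruction is reached. The winning scores are therefore $2$ and $1$ respectively, each with a lead of $2$.

The round ends with $w=\rho\sum_\beta y'_\beta e_\beta$, where $y'$ is given by (11). Each round thus performs one step of the chain.

The program has $P=3q+2b+4=\Theta(b^2)$ instructions and at most $2M+4P$ moves. Its execution is $(C,2/N)$-regular with $C=O(b)$. None of the numbers $\nu_i,\mu_i$ depends on the input.

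Lemma 6 now gives a fixed signal and a dictionary of dimension $O(b^2N)$. Every dictionary entry is either a constant or a constant times one input sign. The simulation holds for all $\xi$ up to a threshold of order $1/(Nb^5)$.

### C. Query complexity

For a sufficiently large absolute constant $C_0$, assume that

$$m\ge C_0,\quad C_0\log^2m\le k\le\sqrt m,\quad n\ge C_0\log^2m,\quad0\le\xi\le\frac1{C_0\log^5m}.\tag{12}$$

Let $b$ be the largest integer with $3b2^b\le m$. Then $R=\Theta(m/\log m)$, and the dictionary above has at most $m$ atoms. Choose an odd integer

$$N=\Theta\big(\min\{n/b^2,\ 1/(\xi b^5)\}\big),\qquad N\ge3,$$

small enough that Lemma 6 applies and the dimension is at most $n-2$. Pad the dictionary to size $n\times m$.

Let $K=\lfloor k/(P+1)\rfloor=\Theta(k/b^2)$. Since $K=O(\sqrt m/b^2)$ and $\sqrt{R/b}=\Theta(\sqrt m/b)$, the hypotheses of Lemma 4 hold with $\theta=1/2$ and $c=2b$.

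Every $\xi$-run of $k$ iterations completes $K$ rounds. Its coefficients are positive, so the support of $x$ contains the search atoms for $v_0,\dots,v_{K-1}$.

Suppose that $T$ queries suffice to find a set of at most $k$ atoms containing this support. We read the list entries behind the search atoms in the set, using $O(kb^2N)=O(Kb^4N)$ further queries. These entries determine the chain. By Corollary 5,

$$T+O(Kb^4N)=\Omega(NK\sqrt R).$$

Since $b^4=o(\sqrt R)$, we get $T=\Omega(NK\sqrt R)$. Substituting the parameters proves the main result.

**Theorem 7 (Lower bound for matching pursuit).** Assume (12). There are a signal $s\in\mathbb R^n$ and a family of $n\times m$ dictionaries with fixed entry magnitudes, on which every $\xi$-run equals exact matching pursuit. Let $x$ be the solution after $k$ iterations. Any quantum algorithm that, with probability at least $2/3$ on each dictionary of the family, outputs at most $k$ indices containing the support of $x$ makes

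$$\Omega\left(\frac{k\sqrt m\,\min\{n,1/\xi\}}{\log^8m}\right)$$

queries.

**Corollary 8 (Tight complexity).**

(a) Under (12), computing the solution $x$ of a $\xi$-run with $k$ iterations has quantum query complexity
$$\widetilde\Theta\big(kn+k\sqrt m\min\{n,1/\xi\}\big).$$

(b) For $m\ge C_0$ and all $k,n\ge C_0\log^2m$, listing in order the first $k$ atoms of exact matching pursuit has quantum query complexity
$$\widetilde\Theta\big(n\min\{k\sqrt m,\ m\}\big).$$

*Proof.* There are three upper bounds. The first is (1). The second is $\widetilde O(kn\sqrt m)$, from maximum finding [22] with exact inner products. The third is $nm$, from reading the dictionary. The lower bound in (b) is Theorem 7 applied to the first $\min\{k,\lfloor\sqrt m\rfloor\}$ iterations.

For (a), it remains to account for the term $kn$. If $n<2k+4$, then $kn=O(k\sqrt m)$ and Theorem 7 covers it. Otherwise let $n'=n-k-2$. Take orthonormal vectors $g_1,\dots,g_k$ and a separate block $\mathbb R^{n'}$ with normalized all-ones vector $o$. For arbitrary $\sigma_j\in\{\pm1\}^{n'}$, put

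$$d_j=\sqrt{1-\delta^2}\,g_j+\delta\,\frac{\sigma_j}{\sqrt{n'}}\quad(1\le j\le k),\qquad s=\sum_{j=1}^k4^{-j}g_j+4^{-k}o,$$

and pad the dictionary.

For $\delta=0$, atoms $1,\dots,k$ win in order, each with a lead above $\|r\|/2$. By continuity, every $\xi$-run follows the same order for small $\delta>0$. Its coefficients are

$$x_j=4^{-j}+\delta\,4^{-k}\,\frac{\sum_i\sigma_{ji}}{n'}+O(\delta^2).$$

For small enough $\delta$, the vector $x$ determines every sum $\sum_i\sigma_{ji}$. It then determines the parity of all $kn'$ signs, which requires $\Omega(kn)$ queries. ∎

## VI. Lower bound for arbitrary encoders

Theorem 7 concerns algorithms that reproduce the greedy choices. For constant $\xi$ and a smaller range of $k$, we now show that other choices of atoms do not help.

### A. The instances

Let $m$ be large, $\log m\le k\le m^{1/9}$, $L=\lfloor m^{1/3}\rfloor$ and $\epsilon=0.55^k$. Take $c=1$, so that $v_{t+1}=h_{v_t}$. Let $b$ be the largest integer with $b2^b\le m$.

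Random sign matrices have the restricted isometry property [23]. In particular, there are unit vectors $\phi_v$, for $v\in\Sigma$, in dimension $O(L\log m)$ such that

$$0.9\|\alpha\|^2\le\Big\|\sum_v\alpha_v\phi_v\Big\|^2\le1.1\|\alpha\|^2\quad\text{whenever }\|\alpha\|_0\le2L+1.\tag{13}$$

Let $e_0$ be a unit vector orthogonal to all of them, and put $r_v=(e_0+\phi_v)/\sqrt2$. By (13), for $v\ne v'$ the number $\rho_{vv'}=\langle r_v,r_{v'}\rangle$ lies in $[0.45,0.55]$.

We use the valid lists for which $v_0,\dots,v_k$ are distinct. An occupied entry with address $v$ and value $v'\ne v$ becomes the atom

$$\frac{r_v-\rho_{vv'}r_{v'}}{\sqrt{1-\rho_{vv'}^2}},$$

which we regard as an edge $v\to v'$. All remaining atoms are fixed vectors orthogonal to every $r_v$. The signal is $s=r_{v_0}$.

For $t<k$, the edge leaving $v_t$ has correlation at least $0.83$ with $r_{v_t}$. Edges entering $v_t$ have correlation zero. Every other atom has correlation at most $(0.55-0.45^2)/0.83<0.42$ in modulus.

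For $\xi\le1/5$, a $\xi$-run must therefore select the edge leaving $v_t$. This turns the residual $r_{v_t}$ into $\rho_{v_tv_{t+1}}r_{v_{t+1}}$. After $k$ iterations the residual has norm at most $\epsilon$.

### B. Query complexity

Let $K=\lfloor k/2\rfloor$, and let $x$ satisfy $\|x\|_0\le L$ and $\|Dx-s\|\le\epsilon$. We claim that its support contains the edges leaving $v_0,\dots,v_{K-1}$.

Suppose that the first missing edge is the one leaving $v_t$, with $t<K$. If the edges of the support lead from $v$ to $v_t$, let $\pi(v)$ be the product of the numbers $\rho$ along that path. Set $\pi(v_t)=1$, and $\pi(v)=0$ for all remaining addresses. Every edge $v\to v'$ of the support then satisfies $\pi(v)=\rho_{vv'}\pi(v')$.

Expanding the atoms writes $s-Dx$ as $\sum_v\alpha_vr_v$ plus an orthogonal term, where

$$\|\alpha\|_0\le2L+1,\qquad\sum_v\alpha_v\pi(v)=\pi(v_0)\ge0.45^t.$$

Since $0\le\pi\le1$, we have $\|\alpha\|^2\ge0.45^{2t}/(2L+1)$. By (13),

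$$\|s-Dx\|^2\ge0.45\|\alpha\|^2\ge\frac{0.45^k}{2L+1}>0.55^{2k}.$$

The last step uses $(0.45/0.55^2)^k\ge2^{k/2}\ge\sqrt m$. This contradicts the tolerance and proves the claim.

An encoder with $T$ queries thus yields the chain with $2T+L$ bin queries. Random records give a valid list with distinct $v_0,\dots,v_k$ with probability at least $13/15-k^2/R$. The overall success probability therefore exceeds $1/2$.

Lemma 4 applies with $\theta=K^{-3}$, because $K^4\le m^{4/9}\le\sqrt{R/b}$ for large $m$. Hence $2T+L=\Omega(K\sqrt R)$, and we have proved the following.

**Theorem 9 (Lower bound for sparse approximation).** Let $m$ be sufficiently large, $\log m\le k\le m^{1/9}$ and $\epsilon=0.55^k$. There are a unit signal $s$ and a family of dictionaries with $m$ atoms, in dimension $O(m^{1/3}\log m)$, with two properties.

(a) Every $\xi$-run with $\xi\le1/5$ reaches $\|Dx-s\|\le\epsilon$ within $k$ iterations. With $\xi=1/5$, the Single-error algorithm does so in $\widetilde O(k\sqrt m)$ queries.

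(b) Any quantum algorithm that, with probability at least $2/3$ on each dictionary, outputs some $x$ with $\|x\|_0\le m^{1/3}$ and $\|Dx-s\|\le\epsilon$ makes $\Omega(k\sqrt{m/\log m})$ queries.

In this theorem a query returns an entire atom, in superposition. Such queries simulate the entries and the column trees, which are all that quantum matching pursuit needs. They do not simulate the row trees.

## VII. Conclusions

In the range (12), with $n\ge1/\xi$, neither term in the cost of Single-error quantum matching pursuit can be improved by more than logarithmic factors. The residual can carry the state of a computation, and each new state forces another search of the same dictionary. For constant precision and $\log m\le k\le m^{1/9}$, the same obstacle applies to every sparse encoder that accesses the dictionary atom by atom.

Our instances have $\log(\|s\|/\|r\|)=\widetilde\Theta(k)$ at the end of the run, so they do not exclude savings for long runs at moderate tolerance. They also do not exclude savings from richer preprocessing of the dictionary. Lemma 6 relies on exact coefficients, and we have not proved Theorem 7 for Double-error runs. We also leave open whether Theorem 9 extends to all $k\le\sqrt m$ with an extra factor $1/\xi$.
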